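# Sharp Coupling Rates for Approximate Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness theory of Fan, Gao and Lv for model-X knockoffs rests on coupling a learned knockoff matrix with a perfect one. We determine how accurate such a coupling can be. Consider $n$ Gaussian observations of $p\to\infty$ features, with $\log p=o(n)$ and a well-conditioned precision matrix having at most $\rho$ off-diagonal nonzeros per column. In the worst case, their square-root coupling exceeds the $(1,2)$-Wasserstein distance by a factor of order $\sqrt\rho$, so their conjecture fails in its dimension-free form. A geometric-mean coupling removes this loss. Over all in-sample generators whose knockoffs have correlation with the originals bounded away from one, the optimal rate of coupling to row-wise perfect knockoffs is $1\wedge\sqrt{\rho\log(ep/\rho)/n}$. If $p\ge n^{1+\beta}$ for a fixed $\beta>0$, allowing perfect knockoffs with dependent rows does not improve this rate. In that regime the same rate is optimal for Gaussian scale mixtures with essentially bounded scales and for nonparanormal models with Lipschitz transformations.

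## 1. Introduction

The model-X knockoffs framework (Candès et al., 2018) controls the false discovery rate (FDR) when the feature distribution is known. In applications this distribution is usually learned from the sample that is then used for selection. Fan, Gao and Lv (2025), hereafter FGL, analyze this practice by coupling. They seek a perfect knockoff matrix $\widetilde{\mathbf X}$ such that the learned matrix $\widehat{\mathbf X}$ satisfies, with probability tending to one,

$$
\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}:=\max_{j\le p}n^{-1/2}\|\widehat{\mathbf X}_j-\widetilde{\mathbf X}_j\|<\Delta_n .
$$

Their guarantees for specific statistics require $\Delta_n$ to be small, so the best attainable $\Delta_n$ determines the reach of the theory.

For Gaussian features with a $\rho$-sparse precision matrix, FGL obtain the rate $\rho\sqrt{(\log p)/n}$. This is also the minimax rate for estimating such a matrix in spectral norm (Cai, Liu and Zhou, 2016), which makes it look final. FGL further conjecture that their coupling is within a constant factor of the optimal transport cost. Their rate for multivariate $t_\nu$ features has an additional term $\nu^{-1/2}$, and their rate for nonparanormal features requires $p\ll n$.

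There are three ways to seek an improvement: change the coupling, change the generator, or enlarge the set of perfect knockoffs. The last two make lower bounds delicate. A generator need not estimate the distribution, and the perfect knockoffs need not be Gaussian. Indeed, for $n>2p$, Huang and Janson (2020) construct exact knockoffs for an unknown Gaussian distribution. Lower bounds for estimation therefore do not imply lower bounds for coupling.

We treat the three possibilities in turn. Table 1 summarizes the rates, under the assumptions in Sections 2 and 6.

**Table 1.** Minimax coupling rates over nontrivial generators. Rates are capped at one, and $\beta>0$ is fixed.

| Features | Perfect knockoffs | Rate in FGL | Optimal rate | Range |
|---|---|---|---|---|
| Gaussian | row-wise | $\rho\sqrt{\log p/n}$ | $\sqrt{\rho\log(ep/\rho)/n}$ | all $p$ |
| Gaussian | arbitrary | $\rho\sqrt{\log p/n}$ | $\sqrt{\rho\log p/n}$ | $p\ge n^{1+\beta}$ |
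| Scale mixtures, including $t_\nu$ with $\nu\ge\log n$ | either | $\rho\sqrt{\log p/n}+\nu^{-1/2}$ for $t_\nu$ | $\sqrt{\rho\log p/n}$ | $p\ge n^{1+\beta}$ |
| Nonparanormal | either | $\rho\sqrt{\log p/n}+\sqrt{p\rho\log^3n/n}$ | $\sqrt{\rho\log p/n}$ | $p\ge n^{1+\beta}$ |

Section 2 gives the setup. Sections 3–5 treat Gaussian features, and Section 6 the other two families. Section 7 compares the results with earlier work, and Section 8 states what remains open. All proofs are in the appendices.

We write $\mathbf B_j$ for the $j$th column of $\mathbf B$ and $\mathbf B_{i\cdot}$ for its $i$th row. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The unit vectors in the directions of $\mathbf X_j,\widehat{\mathbf X}_j,\widetilde{\mathbf X}_j$ are $x_j,\hat x_j,\tilde x_j$, with a fixed unit vector assigned to a zero column. "With high probability" means with probability tending to one, uniformly over the class considered. The positive constants $c,C$ may change between lines. They depend only on the fixed parameters $M,\gamma,L,\beta$.

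## 2. Preliminaries on knockoffs coupling

### 2.1. Model setup

Throughout, $n,p\to\infty$, $\log p=o(n)$, $1\le\rho<p$, and $n$ is sufficiently large. Fix $M\ge2$. Let $\mathcal G_\rho$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/M,M]$ and at most $\rho$ nonzero off-diagonal entries per column. Put

$$
\mathcal N_\rho=\{N(0,\Omega^{-1}):\Omega\in\mathcal G_\rho\}.
$$

The feature matrix $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. rows.

A *perfect knockoff matrix* is a random $\widetilde{\mathbf X}$ such that swapping $\mathbf X_j$ with $\widetilde{\mathbf X}_j$, for any set of indices $j$, preserves the law of $[\mathbf X,\widetilde{\mathbf X}]$. It is *row-wise* if the rows of $[\mathbf X,\widetilde{\mathbf X}]$ are i.i.d. FGL work with row-wise matrices. The general notion already suffices for exact FDR control (Huang and Janson, 2020).

Knockoffs must also be independent of the response given $\mathbf X$. Our constructions have this property because they ignore the response, and our lower bounds do not use it.

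A *generator* is any Markov kernel from $\mathbf X$ to $\widehat{\mathbf X}\in\mathbb R^{n\times p}$. It may depend on the class of distributions, but not on the unknown member. The lower bounds also cover generators that see the response, since the response may be independent noise.

### 2.2. Coupling accuracy and nontrivial generators

The first condition is Condition 6 of FGL, required uniformly over a class $\mathcal P$.

**Condition 1 (Coupling accuracy).** For each $P\in\mathcal P$, a perfect knockoff matrix can be defined jointly with $(\mathbf X,\widehat{\mathbf X})$ so that

$$
\sup_{P\in\mathcal P}\mathbb P_P\big(\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\ge\Delta_n\big)\to0 .
$$

We then say that the generator *attains* $\Delta_n$ over $\mathcal P$. It attains $\Delta_n$ *row-wise* if the perfect matrices can be chosen row-wise.

The useless generator $\widehat{\mathbf X}=\mathbf X$ attains every rate, so it must be excluded. Fix any $0<\gamma\le1/(20M^2)$.

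**Condition 2 (Nontriviality).**

$$
\sup_{P\in\mathcal P}\max_{j\le p}\mathbb P_P\big(\langle x_j,\hat x_j\rangle>1-\gamma\big)\to0 .
$$

We call such a generator *nontrivial*. Our lower bounds use Condition 2 only for $j=1$.

## 3. Level 1 analysis: choice of the coupling

In this section $\Omega$ and $\widehat\Omega$ are symmetric with spectra in $[1/M,M]$, and the rows of $\mathbf X$ are $N(0,\Omega^{-1})$. Set $r=1/M$ and

$$
\mathbf A=2rI-r^2\Omega,\qquad \widehat{\mathbf A}=2rI-r^2\widehat\Omega,\qquad \mathbf D=\widehat\Omega-\Omega,\qquad \delta=\max_j\|\mathbf D_j\| .
$$

The spectra of $\mathbf A$ and $\widehat{\mathbf A}$ lie in $[r,2r]$. Let $\mathbf Z$ be an independent standard Gaussian matrix. The usual plug-in generator and the square-root coupling of FGL are

$$
\widehat{\mathbf X}=\mathbf X(I-r\widehat\Omega)+\mathbf Z\widehat{\mathbf A}^{1/2},\qquad
\widetilde{\mathbf X}^{\rm sq}=\mathbf X(I-r\Omega)+\mathbf Z\mathbf A^{1/2}. \tag{1}
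$$

Let $\mathbb W$ be the infimum of $\mathbb E[\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\mid\mathbf X]$ over all couplings of the two conditional laws in (1). This is the conditional $(1,2)$-Wasserstein distance of FGL.

### 3.1. The geometric-mean coupling

We rotate the noise before reusing it. Define

$$
\mathbf K=\mathbf A^{-1/2}\widehat{\mathbf A}\mathbf A^{-1/2},\qquad
\mathbf O=\widehat{\mathbf A}^{1/2}(\mathbf K^{1/2}\mathbf A^{1/2})^{-1},\qquad
\widetilde{\mathbf X}^{\#}=\mathbf X(I-r\Omega)+\mathbf Z\mathbf O\mathbf A^{1/2}. \tag{2}
$$

The matrix $\mathbf O$ is orthogonal. The two noise terms now have cross-covariance $\mathbf A^{1/2}\mathbf K^{1/2}\mathbf A^{1/2}$, which is the matrix geometric mean of $\mathbf A$ and $\widehat{\mathbf A}$.

**Theorem 1.** *(a) Let $\widehat\Omega$ be any function of $\mathbf X$ with spectrum in $[1/M,M]$. Then $\widetilde{\mathbf X}^{\#}$ is a row-wise perfect knockoff matrix, and*

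$$
r\|\mathbf X\mathbf D\|_{1,2}\le\mathbb W\le\mathbb E\big[\|\widehat{\mathbf X}-\widetilde{\mathbf X}^{\#}\|_{1,2}\mid\mathbf X\big]\le r\|\mathbf X\mathbf D\|_{1,2}+2r^{3/2}\delta .
$$

*(b) If $\widehat\Omega$ is nonrandom, then*

$$
c\delta\le\inf_{\widetilde{\mathbf X}}\mathbb E\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\le\mathbb E\|\widehat{\mathbf X}-\widetilde{\mathbf X}^{\#}\|_{1,2}\le C\delta ,
$$

*where the infimum is over all perfect knockoff matrices, Gaussian or not and row-wise or not.*

Thus the coupling error is governed by the largest column error of $\widehat\Omega$. Neither sparsity nor consistency in spectral norm is needed.

### 3.2. The square-root coupling

For a coupling of the two laws in (1), let

$$
R(\widetilde{\mathbf X})=\mathbb E\big[\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\mid\mathbf X\big]\big/\mathbb W .
$$

In their Section 3.4, FGL give a dimension-free bound on $R(\widetilde{\mathbf X}^{\rm sq})$ under a condition suited to nearly diagonal matrices. They conjecture that a bound with finite expectation holds for more general matrices. The next theorem finds the exact order of the best such bound.

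**Theorem 2.** *Consider nonrandom pairs $\Omega\ne\widehat\Omega$ in $\mathcal G_\rho$. Then $\mathbb E R(\widetilde{\mathbf X}^{\#})\le C$ for every pair, whereas*

$$
c\sqrt\rho\le\sup_{\Omega,\widehat\Omega}\mathbb E R(\widetilde{\mathbf X}^{\rm sq})\le C\sqrt\rho .
$$

*For each $t\in(0,1/4]$, the lower bound is achieved by a pair with $\|\mathbf D\|=t$ for which the square-root coupling has conditional expected error at least $ct$.*

So the constant is finite but not dimension-free. Without sparsity it can be of order $\sqrt p$. When $\rho\sqrt{(\log p)/n}\le1/4$, choosing this value for $t$ shows that Proposition 3 of FGL is sharp for their coupling. The same knockoff matrix can nevertheless be coupled more accurately by a factor of order $\sqrt\rho$.

## 4. Level 2 analysis: choice of the generator

We now optimize over all generators and all row-wise knockoff distributions. Put

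$$
H=\rho\log(ep/\rho),\qquad \Delta_n^*=1\wedge\sqrt{H/n}.
$$

**Theorem 3.** *Some nontrivial generator attains $C\Delta_n^*$ row-wise over $\mathcal N_\rho$. Conversely, if a nontrivial generator attains $\Delta_n$ row-wise over $\mathcal N_\rho$, then $\Delta_n\ge c\Delta_n^*$ for all large $n$.*

When $\Delta_n^*$ is small, the upper bound uses the plug-in generator with the coupling (2). For the lower bound, we show that a nontrivial knockoff kernel for one Gaussian law must differ from every knockoff kernel for a nearby law. A generator coupled too accurately would then reveal which law produced the data, contradicting Fano's inequality.

Theorem 3 has two consequences for FGL's theory. Their Theorems 2 and 5, on marginal correlation statistics, require at least $\sqrt n\Delta_n\to0$. They observe that their own in-sample bound does not give this. Theorem 3 shows that no nontrivial in-sample generator gives it uniformly, even for $\rho=1$.

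Their Theorem 3, on the debiased Lasso, requires $s\Delta_n$ to be polylogarithmically small, where $s$ is the number of relevant features. Ignoring logarithms, this hypothesis relaxes from $s\rho\ll\sqrt n$ to $s\sqrt\rho\ll\sqrt n$. No better generator or row-wise coupling can relax it further over $\mathcal N_\rho$.

## 5. Level 3 analysis: choice of the perfect knockoffs

Theorem 3 is false without the row-wise restriction. For $n>2p$, Algorithm 1 of Huang and Janson (2020) outputs a perfect knockoff matrix, so its coupling error is zero. Set its tuning parameters equal to the least eigenvalue of the sample covariance. It is then nontrivial, because $1-\langle x_j,\hat x_j\rangle\ge(1-2^{-1/2})^2M^{-2}-o(1)$ with high probability.

The next theorem shows that this phenomenon ends once $p/n$ exceeds a constant depending on $\gamma$.

**Theorem 4.** *Let $p\ge8n$, and take any generator that is nontrivial over $\mathcal N_\rho$. There is $\Omega\in\mathcal G_\rho$, whose graph is one star together with isolated vertices, under which every perfect knockoff matrix satisfies*

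$$
\mathbb P\left(\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\ge\frac{\gamma}{36}\Big(1\wedge\sqrt{\frac{\rho\log(p/n)}{n}}\Big)\right)\ge1-\frac{102}{\gamma\sqrt{\log(p/n)}}-o(1).
$$

*In particular, if $p\ge n^{1+\beta}$, the optimal rate over $\mathcal N_\rho$ for nontrivial generators is $1\wedge\sqrt{\rho(\log p)/n}$, with or without the row-wise restriction.*

The proof hides the leaves of a star among many features whose sample correlations with the center are equally large. A perfect knockoff of the center must be as correlated with the true leaves as the center is. The generator cannot identify the leaves, so it would have to match the correlations of all plausible candidates. Its output has only $n$ coordinates, and Chevet's inequality shows that it can do so only by nearly copying the center.

## 6. Coupling beyond Gaussian features

Fix $L\ge20$. Both classes below are built from a latent vector $V\sim N(0,\Omega^{-1})$ with $\Omega\in\mathcal G_\rho$.

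- **Scale mixtures $\mathcal S_\rho$.** Here $X=SV$ and $\operatorname{tr}\Omega^{-1}=p$. The scale $S>0$ is independent of $V$ and satisfies $\mathbb P(S\notin[1/L,L])\le n^{-2}$. By the chi-square Chernoff bound, this includes $t_\nu(0,\Omega^{-1})$ for $\nu\ge\log n$.
- **Nonparanormal laws $\mathcal C_\rho$.** Here $X_j=f_j(V_j)$ and $\operatorname{Var}V_j=1$. Each unknown $f_j$ is strictly increasing and $L$-Lipschitz, with $\mathbb EX_j=0$ and $\mathbb EX_j^2\ge L^{-2}$.

**Theorem 5.** *Let $\mathcal P$ be $\mathcal S_\rho$ or $\mathcal C_\rho$, and put $\Delta_n^\circ=1\wedge\sqrt{\rho(\log p)/n}$. If $p\ge n$, some nontrivial generator attains $C\Delta_n^\circ$ row-wise over $\mathcal P$. If $p\ge n^{1+\beta}$, no nontrivial generator attains $c\Delta_n^\circ$ over $\mathcal P$, even without the row-wise restriction.*

The lower bound is a worst case over the class and is realized by Gaussian members. The upper bound shows that nonparanormal knockoffs can be coupled when $p\gg n$. It also removes the term $\nu^{-1/2}$ for $t_\nu$ features, by estimating the scale of each row. In FGL's benchmark with identity scatter matrix, changing the coupling alone cannot remove that term.

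**Proposition 1.** *Let the rows of $\mathbf X$ be $t_\nu(0,I)$ with $3\le\nu\le p-1$. Let $\widehat{\mathbf X}$ be independent of $\mathbf X$, for example a Gaussian matrix with matched variances. Then $\mathbb E\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\ge c\nu^{-1/2}$ for every perfect knockoff matrix.*

## 7. Connection with literature

The closest lower bound we know of is Example 1 of Fan, Gao, Lv and Xu (2025). It shows that Gaussian knockoffs cannot be coupled closely with independent Rademacher knockoffs. It concerns one generator and one distribution. Theorems 3 and 4 cover all nontrivial generators in a correctly specified model.

Barber, Candès and Samworth (2020) bound FDR inflation by an empirical Kullback–Leibler divergence, and give a converse, when the working distribution does not depend on the sample. Column errors of the precision matrix also drive their Gaussian bound. Niu et al. (2024) show that a particular conditional randomization test fails after in-sample fitting. Neither paper studies coupling rates.

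Several ingredients come from elsewhere. The matrix geometric mean is due to Pusz and Woronowicz (1975). Our precision estimator is a combinatorial variant of CLIME (Cai, Liu and Luo, 2011). Hidden sparse neighborhoods are standard in lower bounds for precision matrices; see Ren et al. (2015).

For Section 6, the forms of the perfect $t$ and nonparanormal knockoffs are those of FGL. Rearranging a column to match Gaussian ranks goes back to Iman and Conover (1982). Normal scores are classical, and the preprint arXiv:2612.30003 already obtains Gaussian estimation rates from them without restricting $p$ relative to $n$. What Theorem 5 adds is the coupling of the resulting knockoff matrix and its optimality.

## 8. Discussions

We have determined the optimal row-wise coupling rate over $\mathcal N_\rho$ in every dimension with $\log p=o(n)$. For arbitrary perfect knockoff matrices, the error is zero when $n>2p$, and our bounds match when $p\ge n^{1+\beta}$. For $Cn\le p\le n^{1+o(1)}$, the lower bound contains $\log(p/n)$ and the upper bound contains $\log(ep/\rho)$. We have not closed this gap, and we have no lower bound for $n/2\le p<Cn$.

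Our optimal estimator uses $\rho$ and is not computationally efficient, although Theorem 1 applies to any estimator with the stated spectrum. Finally, the lower bounds limit what coupling can certify. They do not imply that a particular statistic loses FDR control.

## Appendix A. Proofs of Theorems 1–5 and Proposition 1

Let $\mathbf Z$ be an $n\times p$ standard Gaussian matrix, and let $\mathbf B$ be a fixed $p\times p$ matrix with $b=\max_j\|\mathbf B_j\|>0$. Each $\|\mathbf Z\mathbf B_j\|$ is distributed as $\|\mathbf B_j\|\chi_n$. Gaussian concentration and the moments of $\chi_n$ give

$$
\frac b2\le\mathbb E\|\mathbf Z\mathbf B\|_{1,2}\le2b,\qquad
\mathbb E\frac{b}{\|\mathbf Z\mathbf B\|_{1,2}}\le2,\qquad
\mathbb P(\|\mathbf Z\mathbf B\|_{1,2}>2b)\le pe^{-n/2}. \tag{A.1}
$$

We also use the elementary inequality

$$
\|\hat x_j-\tilde x_j\|\le2\|\widehat{\mathbf X}_j-\widetilde{\mathbf X}_j\|\big/\|\widetilde{\mathbf X}_j\|. \tag{A.2}
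$$

Write $\Sigma=\Omega^{-1}$.

### A.1. Proof of Theorem 1

**Part (a).** Put $\mathbf F=\mathbf K^{1/2}\mathbf A^{1/2}$. Since $\mathbf F^T\mathbf F=\widehat{\mathbf A}$, the matrix $\mathbf O=\widehat{\mathbf A}^{1/2}\mathbf F^{-1}$ is orthogonal. Hence $\mathbf Z'=\mathbf Z\mathbf O$ is standard Gaussian and independent of $\mathbf X$. The rows of $[\mathbf X,\widetilde{\mathbf X}^{\#}]$ are therefore i.i.d. Gaussian, with diagonal covariance blocks $\Sigma$ and off-diagonal blocks $\Sigma-rI$. This law is swap invariant.

Because $\mathbf Z\widehat{\mathbf A}^{1/2}=\mathbf Z'\mathbf F$,

$$
\widehat{\mathbf X}-\widetilde{\mathbf X}^{\#}=-r\mathbf X\mathbf D+\mathbf Z'\mathbf B,\qquad \mathbf B=(\mathbf K^{1/2}-I)\mathbf A^{1/2}. \tag{A.3}
$$

Apply $|\sqrt k-1|\le|k-1|$ to the eigenvalues of $\mathbf K$. This gives

$$
\|\mathbf B_j\|\le\|(\mathbf K-I)\mathbf A^{1/2}e_j\|=r^2\|\mathbf A^{-1/2}\mathbf D_j\|\le r^{3/2}\|\mathbf D_j\|. \tag{A.4}
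$$

The upper bound follows from (A.1). Under any coupling of the laws in (1), the conditional mean of the difference is $-r\mathbf X\mathbf D$. Jensen's inequality gives the lower bound.

**Part (b).** For nonrandom $\mathbf D\neq0$, applying (A.1) to $\Sigma^{1/2}\mathbf D$ yields

$$
\mathbb E\|\mathbf X\mathbf D\|_{1,2}\le2\sqrt M\delta,\qquad \mathbb E\big[\delta/\|\mathbf X\mathbf D\|_{1,2}\big]\le2\sqrt M. \tag{A.5}
$$

This proves the upper bound.

For the lower bound, take any perfect knockoff matrix and put $\Delta=\mathbb E\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}$. Fix $j$ and a vector $v$ with $v_j=0$ and $\|v\|\le1$. Swap invariance gives $\widetilde{\mathbf X}_j+\mathbf Xv\overset d=\mathbf X_j+\mathbf Xv$, so

$$
\big|\,\mathbb E\|\widehat{\mathbf X}_j+\mathbf Xv\|-\mathbb E\|\mathbf X_j+\mathbf Xv\|\,\big|\le\sqrt n\,\Delta .
$$

Both vectors have i.i.d. centered Gaussian entries, with standard deviations $\hat\sigma,\sigma\le C$. As $\mathbb E\chi_n\ge\sqrt n/2$, we get $|\hat\sigma^2-\sigma^2|\le C\Delta$.

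For one row $(X,\widehat X)$, equation (1) gives

$$
\operatorname{Cov}(X,\widehat X)=\Sigma-rI-r\Sigma\mathbf D,\qquad
\operatorname{Cov}(\widehat X)=\Sigma-r(\mathbf D\Sigma+\Sigma\mathbf D)+r^2\widehat\Omega\Sigma\mathbf D .
$$

With $w=\Sigma\mathbf D_j$, it follows that $\hat\sigma^2-\sigma^2=-\widehat{\mathbf A}_j^Tw-2rv^Tw$. Taking $v=0$ gives $|\widehat{\mathbf A}_j^Tw|\le C\Delta$. Maximizing over $v$ then gives $\|w_{-j}\|\le C\Delta$. Since $\widehat{\mathbf A}_{jj}\ge r$ and $\|\widehat{\mathbf A}_j\|\le2r$, we also have $|w_j|\le C\Delta$. Thus $\|\mathbf D_j\|\le M\|w\|\le C\Delta$ for every $j$. ∎

### A.2. Proof of Theorem 2

Theorem 1(a) gives $R(\widetilde{\mathbf X}^{\#})\le1+C\delta/\|\mathbf X\mathbf D\|_{1,2}$, whose expectation is bounded by (A.5).

On matrices with spectrum in $[r,\infty)$, the square root is $(2\sqrt r)^{-1}$-Lipschitz in spectral norm. Since $\mathbf D$ is symmetric with at most $2\rho+1$ nonzeros per column,

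$$
\|\widehat{\mathbf A}^{1/2}-\mathbf A^{1/2}\|\le C\|\mathbf D\|\le C\max_j\|\mathbf D_j\|_1\le C\sqrt\rho\,\delta .
$$

Hence $R(\widetilde{\mathbf X}^{\rm sq})\le1+C\sqrt\rho\,\delta/\|\mathbf X\mathbf D\|_{1,2}$, and (A.5) gives the upper bound.

For the lower bound, set

$$
u=\rho^{-1/2}(e_2+\dots+e_{\rho+1}),\qquad \Omega=I-\tfrac14(e_1u^T+ue_1^T),\qquad\widehat\Omega=\Omega-tuu^T .
$$

Both matrices have spectrum in $[1/2,5/4]$ and belong to $\mathcal G_\rho$. We have $\|\mathbf D\|=t$, $\mathbf D_1=0$ and $\delta=t/\sqrt\rho$. By Theorem 1(a),

$$
\mathbb W\le Ct\rho^{-1/2}\big(1+n^{-1/2}\|\mathbf Xu\|\big). \tag{A.6}
$$

On the invariant plane with basis $(e_1,u)$, the matrix $\widehat{\mathbf A}$ acts as

$$
B(t)=\begin{pmatrix}2r-r^2&r^2/4\\ r^2/4&2r-r^2+r^2t\end{pmatrix},
$$

and $\mathbf A$ acts as $B(0)$. Put $\phi(t)=\operatorname{tr}B(t)+2\sqrt{\det B(t)}$. The square-root formula for $2\times2$ matrices is

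$$
B(t)^{1/2}=\phi(t)^{-1/2}\big(B(t)+\sqrt{\det B(t)}\,I\big).
$$

Moreover, $\phi(t)\le8r$ and $\phi(t)-\phi(0)\ge r^2t$. Comparing off-diagonal entries,

$$
\|(\widehat{\mathbf A}^{1/2}-\mathbf A^{1/2})e_1\|\ge\frac{r^2}{4}\big(\phi(0)^{-1/2}-\phi(t)^{-1/2}\big)\ge ct .
$$

The first column of $\widehat{\mathbf X}-\widetilde{\mathbf X}^{\rm sq}$ is $\mathbf Z(\widehat{\mathbf A}^{1/2}-\mathbf A^{1/2})e_1$. So the conditional expected error is at least $ct$ for every $\mathbf X$. Divide by (A.6) and apply Jensen's inequality to obtain $\mathbb ER(\widetilde{\mathbf X}^{\rm sq})\ge c\sqrt\rho$. ∎

### A.3. Proof of Theorem 3

**Upper bound.** We allow a perturbed input, which will be needed for Theorem 5. Let $s=(2\rho+1)\wedge p$, and let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $v$ that are largest in magnitude. Given $\widehat{\mathbf V}\in\mathbb R^{n\times p}$, define

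$$
\widehat\Omega\in\arg\min_{\Theta\in\mathcal G_\rho}\max_j\big\|n^{-1}\widehat{\mathbf V}^T\widehat{\mathbf V}\Theta_j-e_j\big\|_{(s)},\qquad
\widehat{\mathbf U}=\widehat{\mathbf V}(I-r\widehat\Omega)+\mathbf Z\widehat{\mathbf A}^{1/2}.
$$

**Lemma 1.** *Let $\mathbf V$ have i.i.d. $N(0,\Omega^{-1})$ rows with $\Omega\in\mathcal G_\rho$, and let $\mathbf Z$ be independent of $(\mathbf V,\widehat{\mathbf V})$. Suppose that $\|\widehat{\mathbf V}-\mathbf V\|_{1,2}\le\eta$ with high probability. Suppose also that $\omega:=\sqrt{H/n}+\sqrt\rho\,\eta$ is at most a sufficiently small constant $c_0$. Put $\widetilde{\mathbf U}=\mathbf V(I-r\Omega)+\mathbf Z\mathbf O\mathbf A^{1/2}$, with $\mathbf O$ as in (2). Then $\|\widehat{\mathbf U}-\widetilde{\mathbf U}\|_{1,2}\le C\omega$ with high probability.*

If $\sqrt{H/n}\le c_0$, apply Lemma 1 with $\widehat{\mathbf V}=\mathbf V=\mathbf X$, and take $\widehat{\mathbf X}=\widehat{\mathbf U}$ and $\widetilde{\mathbf X}=\widetilde{\mathbf U}$. The population correlation of $X_j$ and $\widetilde X_j$ is $1-r/\Sigma_{jj}\le1-M^{-2}$. By the law of large numbers and (A.2), with high probability

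$$
\langle x_j,\hat x_j\rangle\le1-M^{-2}+Cc_0+o(1). \tag{A.7}
$$

Condition 2 follows after decreasing $c_0$.

If $\sqrt{H/n}>c_0$, take $\widehat{\mathbf X}=\mathbf Z$ and $\widetilde{\mathbf X}=\mathbf X$. This generator is nontrivial, and its error is at most $C$ with high probability.

**Lower bound.** We first fix constants. By Cauchy–Schwarz, there is $T=T(\gamma)$ such that

$$
\mathbb E\big[(Y-Y')^2\mathbf 1\{|Y|\vee|Y'|>T\}\big]\le\gamma/4
$$

whenever $Y$ and $Y'$ have centered Gaussian marginals with variance at most 2. Set

$$
c_1=\gamma\tanh'(T)/8,\qquad c_2=c_1^2/24,\qquad \epsilon=c_3\Delta_n^*,
$$

where $c_3\le c_2/160$. Since $H\ge\log p$, we have $n\epsilon^2\to\infty$. Suppose, for a contradiction, that $\Delta_n\le c_2\epsilon/8$ along a subsequence.

The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) states the following. For $1\le k\le m/8$, there are at least $\exp\{ck\log(em/k)\}$ binary vectors of length $m$ and weight $k$ with pairwise Hamming distance at least $k/2$.

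Apply it with $m=p-1$ and $k=\rho\wedge\lfloor m/8\rfloor$, and normalize the vectors. For small $c_3$, we obtain a set $\mathcal A$ of $\lceil e^{4n\epsilon^2}\rceil$ unit vectors. They are $\rho$-sparse, and their squared pairwise distances lie in $[1/2,2]$.

For $\alpha\in\mathcal A$, define $P_\alpha$ by

$$
X_{-1}\sim N(0,I),\qquad X_1=\epsilon\alpha^TX_{-1}+\xi,
$$

with an independent $\xi\sim N(0,1)$. Its precision matrix has at most $\rho$ off-diagonal nonzeros per column and spectrum in $[(1-\epsilon)^2,(1+\epsilon)^2]$. So $P_\alpha\in\mathcal N_\rho$.

Let $(X,\widetilde X)$ be a row of the perfect pair that Condition 1 supplies under $P_\alpha$. Define

$$
m_\alpha(x)=\mathbb E_\alpha[\tanh\widetilde X_1\mid X=x],\qquad g_\alpha(X)=\tanh X_1-m_\alpha(X).
$$

All the $P_\alpha$ have positive densities, so they share their null sets.

*Step 1: the perfect kernels move the first coordinate.* Given $X_{-1}$, the pair $(X_1,\widetilde X_1)$ is exchangeable. Hence $\mathbb E_\alpha[g_\alpha\mid X_{-1}]=0$, and

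$$
\kappa_\alpha:=\mathbb E_\alpha[g_\alpha\xi\mid X_{-1}]=\tfrac12\mathbb E_\alpha\big[(\tanh X_1-\tanh\widetilde X_1)(X_1-\widetilde X_1)\mid X_{-1}\big]\in[0,2].
$$

Conditions 1 and 2 and (A.2) show that, with high probability,

$$
\|x_1-\tilde x_1\|\ge\sqrt{2\gamma}-3\Delta_n\ge\sqrt\gamma .
$$

The rows are i.i.d. with bounded fourth moments. So the correlation of $X_1$ and $\widetilde X_1$ is at most $1-\gamma/2+o(1)$, uniformly in $\alpha$. Thus $\mathbb E_\alpha(X_1-\widetilde X_1)^2\ge\gamma/2$. By the choice of $T$, we conclude that $\mathbb E\kappa_\alpha\ge c_1$.

*Step 2: kernels for different laws are separated.* Fix $\alpha'\ne\alpha$. Passing from $P_\alpha$ to $P_{\alpha'}$ preserves the law of $X_{-1}$. It shifts the conditional mean of $X_1$ by $t=\epsilon(\alpha'-\alpha)^TX_{-1}$, a centered Gaussian variable with standard deviation $\sigma\in[\epsilon/\sqrt2,\sqrt2\epsilon]$.

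We have $|g_\alpha|\le2$, and the standard normal density $\varphi$ satisfies $\int|\varphi''|\le1$. A Taylor expansion of the shifted density gives

$$
\big|\mathbb E_{\alpha'}[g_\alpha\mid X_{-1}]-t\kappa_\alpha\big|\le t^2 .
$$

Since $\mathbb P(|t|<c_1\sigma/4)\le c_1/4$ and $\kappa_\alpha\le2$, we have $\mathbb E[|t|\kappa_\alpha]\ge c_1^2\sigma/8\ge2c_2\epsilon$. Also $\mathbb E_{\alpha'}[g_{\alpha'}\mid X_{-1}]=0$. Therefore, for every ordered pair,

$$
\mathbb E_{\alpha'}|m_\alpha-m_{\alpha'}|=\mathbb E_{\alpha'}|g_\alpha-g_{\alpha'}|\ge2c_2\epsilon-2\epsilon^2\ge c_2\epsilon. \tag{A.8}
$$

*Step 3: the separation holds on the sample.* Let $\mathcal Y_\alpha$ be the set of matrices $\mathbf X$ satisfying both

$$
\mathbb P_\alpha\big(\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\ge\Delta_n\mid\mathbf X\big)\le\frac1{10}
\quad\text{and}\quad
\min_{\alpha'\ne\alpha}\frac1n\sum_{i=1}^n|m_\alpha-m_{\alpha'}|(\mathbf X_{i\cdot})\ge\frac{c_2\epsilon}{2}.
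$$

The first requirement holds with high $P_\alpha$-probability, by Markov's inequality. The summands in the second lie in $[0,2]$. By (A.8) and the multiplicative Chernoff bound, it fails with probability at most

$$
\exp(5n\epsilon^2-c_2n\epsilon/16)\le\exp(-5n\epsilon^2).
$$

Thus $\min_\alpha\mathbb P_\alpha(\mathcal Y_\alpha)\to1$.

*Step 4: the sets are disjoint up to null sets.* Suppose that $\mathbf X\in\mathcal Y_\alpha\cap\mathcal Y_{\alpha'}$. Let $\sigma_i$ be the sign of $(m_\alpha-m_{\alpha'})(\mathbf X_{i\cdot})$. Put $F(u)=n^{-1}\sum_i\sigma_i\tanh u_i$, which is $n^{-1/2}$-Lipschitz.

Given $\mathbf X$, the entries of a row-wise $\widetilde{\mathbf X}_1$ are independent. So $F(\widetilde{\mathbf X}_1)$ has conditional variance at most $1/n$. With conditional probability at least $1-1/10-1/16$, therefore,

$$
\Big|F(\widehat{\mathbf X}_1)-\frac1n\sum_i\sigma_im_\alpha(\mathbf X_{i\cdot})\Big|\le\Delta_n+\frac4{\sqrt n}.
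$$

The same holds for $\alpha'$. The conditional law of $\widehat{\mathbf X}$ does not depend on $\alpha$, so these two events intersect. This gives $c_2\epsilon/2\le2\Delta_n+8/\sqrt n$, which is false for large $n$.

Finally, the Kullback–Leibler divergence between the sample laws for $\alpha$ and $\alpha'$ is $n\epsilon^2\|\alpha-\alpha'\|^2/2\le n\epsilon^2$. Since the $\mathcal Y_\alpha$ are disjoint, Fano's inequality gives

$$
\frac1{|\mathcal A|}\sum_\alpha\mathbb P_\alpha(\mathcal Y_\alpha)\le\frac{n\epsilon^2+\log2}{\log|\mathcal A|}\le\frac14+o(1).
$$

This contradicts Step 3. ∎

### A.4. Proof of Theorem 4

Set

$$
\lambda=\tfrac12\log(p/n),\qquad \theta=\sqrt{\lambda/n},\qquad d=\rho\wedge\lfloor n/(16\lambda)\rfloor,\qquad b=\lfloor(p-1)/d\rfloor,\qquad \epsilon=\theta\sqrt d .
$$

Then $\lambda\ge1$, $d\ge1$, $b\ge p/(2d)\ge2$, and

$$
\frac16\Big(1\wedge\sqrt{\rho\log(p/n)/n}\Big)\le\epsilon\le\frac14. \tag{A.9}
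$$

Choose $d$ disjoint blocks of size $b$ in $\{2,\dots,p\}$. Independently pick one *leaf* uniformly from each block, and call the set of leaves $\mathcal L$. With i.i.d. standard normal $\xi_l$, let

$$
X_l=\theta X_1+\xi_l\quad(l\in\mathcal L),\qquad X_l=\xi_l\quad(l\notin\mathcal L).
$$

The graph is a star with center 1. The precision matrix has spectrum in $[(1-\epsilon)^2,(1+\epsilon)^2]\subset[9/16,25/16]$, so it belongs to $\mathcal G_\rho$. Write

$$
\mathbf u=d^{-1/2}\sum_{l\in\mathcal L}\mathbf X_l=\epsilon\mathbf X_1+\zeta .
$$

Given $\mathcal L$, the vector $\zeta$ is $N(0,I_n)$ and independent of $\mathbf X_1$.

**Lemma 2.** *Let $v$ be any unit vector computed from $\mathbf X$ and independent randomness. Then $\mathbb E|\langle v,\zeta\rangle|\le8\sqrt d$, where the expectation includes the choice of $\mathcal L$.*

Put $a=\epsilon\sqrt n=\sqrt{\lambda d}$. With high probability, $\epsilon\|\mathbf X_1\|/a\in[1-\gamma/8,1+\gamma/8]$. We have

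$$
\langle\hat x_1,\mathbf u\rangle=\epsilon\|\mathbf X_1\|\langle x_1,\hat x_1\rangle+\langle\hat x_1,\zeta\rangle .
$$

By Condition 2, the first term is at most $(1-7\gamma/8)a$ with high probability. By Lemma 2 and Markov's inequality, the second exceeds $\gamma a/8$ with probability at most $64/(\gamma\sqrt\lambda)$. Hence some fixed $\mathcal L$ satisfies

$$
\mathbb P\big(\langle\hat x_1,\mathbf u\rangle>(1-3\gamma/4)a\big)\le\frac{64}{\gamma\sqrt\lambda}+o(1). \tag{A.10}
$$

Fix this $\mathcal L$, and let $\widetilde{\mathbf X}$ be any perfect knockoff matrix. The vector $\mathbf u$ is a function of the columns other than the first. Swap invariance therefore gives

$$
\langle\tilde x_1,\mathbf u\rangle\overset d=\langle x_1,\mathbf u\rangle=\epsilon\|\mathbf X_1\|+\langle x_1,\zeta\rangle .
$$

The last term is standard normal, so

$$
\mathbb P\big(\langle\tilde x_1,\mathbf u\rangle<(1-\gamma/4)a\big)\le\frac{8}{\gamma\sqrt\lambda}+o(1). \tag{A.11}
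$$

Also $\|\mathbf u\|/\|\widetilde{\mathbf X}_1\|\le3/2$ with high probability. Combining this with (A.2), (A.10) and (A.11), we obtain

$$
\gamma a/2\le\langle\tilde x_1-\hat x_1,\mathbf u\rangle\le3\sqrt n\,\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}
$$

outside an event of probability at most $72/(\gamma\sqrt\lambda)+o(1)$. Together with (A.9), this proves the bound.

If $p\ge n^{1+\beta}$, then $\log(p/n)\ge\beta(1+\beta)^{-1}\log p$. The bound then matches the upper bound in Theorem 3. ∎

### A.5. Proof of Theorem 5

**Lower bound.** The star laws of Section A.4 have coordinate variances in $[1,17/16]$. They belong to $\mathcal C_\rho$, with $f_l(v)=\Sigma_{ll}^{1/2}v$. They also belong to $\mathcal S_\rho$, with the constant scale $S=(\operatorname{tr}\Sigma/p)^{1/2}$. In both cases the latent precision matrix has spectrum in $[1/2,2]$. The proof of Theorem 4 uses Condition 2 only on these laws, so it applies unchanged.

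**Upper bound.** If $\Delta_n^\circ$ exceeds a small constant, use $\widehat{\mathbf X}=\mathbf Z$ as in Section A.3. Otherwise we apply Lemma 1 with $\eta=C\sqrt{(\log p)/n}$, so that $\omega\le C\Delta_n^\circ$. We take the latent variables to be independent of the response given $\mathbf X$. The matrix $\mathbf Z\mathbf O$ is standard Gaussian and independent of the data and the latent variables.

*Scale mixtures.* Let $\widehat S_i=\|\mathbf X_{i\cdot}\|/\sqrt p$ and $\widehat{\mathbf V}=\operatorname{diag}(\widehat S)^{-1}\mathbf X$. Gaussian concentration and $p\ge n$ give, with high probability,

$$
\max_i|\widehat S_i/S_i-1|=\max_i\big|p^{-1/2}\|\mathbf V_{i\cdot}\|-1\big|\le C\sqrt{(\log n)/p}\le C\sqrt{(\log p)/n}.
$$

By (A.1), $\|\mathbf V\|_{1,2}$ and $\|\widetilde{\mathbf U}\|_{1,2}$ are at most $C$ with high probability. So Lemma 1 applies. Take

$$
\widehat{\mathbf X}=\operatorname{diag}(\widehat S)\widehat{\mathbf U},\qquad \widetilde{\mathbf X}=\operatorname{diag}(S)\widetilde{\mathbf U}.
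$$

The second matrix is row-wise perfect, because scaling a row commutes with swaps. With high probability all the $S_i$ lie in $[1/L,L]$, and then

$$
\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\le\max_i\widehat S_i\,\|\widehat{\mathbf U}-\widetilde{\mathbf U}\|_{1,2}+\max_i|\widehat S_i-S_i|\,\|\widetilde{\mathbf U}\|_{1,2}\le C\Delta_n^\circ .
$$

Given such scales, Chebyshev's inequality shows that $\langle x_j,\tilde x_j\rangle=1-r/\Sigma_{jj}+o_p(1)$. So (A.7) holds, and the generator is nontrivial.

*Nonparanormal laws.* Write $z^\uparrow$ for the increasing rearrangement of $z\in\mathbb R^n$. This map is 1-Lipschitz. For $g\sim N(0,I_n)$, let $q=\mathbb Eg^\uparrow$.

The expected squared 2-Wasserstein distance between $N(0,1)$ and the empirical measure of $g$ is $O(n^{-1}\log\log n)$ (Bobkov and Ledoux, 2019). It is at least $n^{-1}\sum_i\operatorname{Var}(g_i^\uparrow)$. Hence $\mathbb E\|g^\uparrow-q\|^2\le C\log\log n$.

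Each column of $\mathbf V$ and $\widetilde{\mathbf U}$ is $N(0,I_n)$. Gaussian concentration and a union bound give, with high probability,

$$
\max_j\big(\|\mathbf V_j^\uparrow-q\|\vee\|\widetilde{\mathbf U}_j^\uparrow-q\|\big)\le C\sqrt{\log p}=\sqrt n\,\eta .
$$

Let $\widehat{\mathbf V}_j$ be $q$ rearranged to have the ranks of $\mathbf X_j$. These are also the ranks of $\mathbf V_j$, so Lemma 1 applies. Let $\widehat{\mathbf X}_j$ be $\mathbf X_j$ rearranged to have the ranks of $\widehat{\mathbf U}_j$. Let $\widetilde{\mathbf X}_j=f_j(\widetilde{\mathbf U}_j)$, which defines a row-wise perfect knockoff matrix.

We have $\widehat{\mathbf X}_j=f_j(\mathbf V_j')$, where $\mathbf V_j'$ is $\mathbf V_j$ rearranged to have the ranks of $\widehat{\mathbf U}_j$. Moreover,

$$
\|\mathbf V_j'-\widehat{\mathbf U}_j\|=\|\mathbf V_j^\uparrow-\widehat{\mathbf U}_j^\uparrow\|\le2\sqrt n\,\eta+\|\widetilde{\mathbf U}_j-\widehat{\mathbf U}_j\| .
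$$

Therefore, with high probability,

$$
\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\le2L\big(\eta+\|\widehat{\mathbf U}-\widetilde{\mathbf U}\|_{1,2}\big)\le C\Delta_n^\circ .
$$

The latent pair $(V_j,\widetilde U_j)$ has correlation $1-r\in(0,1)$. The Hermite expansion of $f_j$ shows that $(X_j,\widetilde X_j)$ has correlation at most $1-r$. These variables are centered, with variances bounded below and fourth moments bounded above. So (A.7) holds again. ∎

### A.6. Proof of Proposition 1

Given $X_{-1}$, the coordinate $X_1$ is distributed as $\sigma T$, where $T\sim t_{\nu+p-1}$ and $\sigma^2=(\nu+\|X_{-1}\|^2)/(\nu+p-1)$ (Ding, 2016). Let $m$ be the median of $\sigma$, and let $h_i$ be the sign of $\sigma-m$ in row $i$. Put $F(u)=n^{-1}\sum_ih_i|u_i|$.

We may assume that $\mathbb E\|\widehat{\mathbf X}_1\|<\infty$. Independence gives $\mathbb EF(\widehat{\mathbf X}_1)=0$. Swap invariance gives $\mathbb EF(\widetilde{\mathbf X}_1)=\mathbb EF(\mathbf X_1)=\mathbb E|T|\,\mathbb E|\sigma-m|$. Since $F$ is $n^{-1/2}$-Lipschitz,

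$$
\mathbb E\|\widehat{\mathbf X}-\widetilde{\mathbf X}\|_{1,2}\ge\sqrt{2/\pi}\;\mathbb E|\sigma-m| .
$$

Write $\sigma^2=\nu(1+Q'/Q)/(\nu+p-1)$, with independent $Q\sim\chi^2_\nu$ and $Q'\sim\chi^2_{p-1}$. The events $\{Q'\ge(p-1)/2\}$ and $\{Q\le2\nu\}$ each have probability at least $1/2$. On their intersection $\partial\sigma/\partial Q\le-c/\nu$, because $p-1\ge\nu$.

Given such a $Q'$, the values $Q\le2\nu$ with $|\sigma-m|\le c'\nu^{-1/2}$ form an interval of length at most $Cc'\sqrt\nu$. The density of $Q$ is at most $C\nu^{-1/2}$, so this interval has probability at most $1/4$ for small $c'$. Thus $\mathbb P(|\sigma-m|>c'\nu^{-1/2})\ge1/8$. ∎

## Appendix B. Proofs of the key lemmas

### B.1. Proof of Lemma 1

We have $s\le3H$, $\log\binom ps\le3H$ and $\log p\le H$. Apply the singular value bounds for Gaussian matrices with a union bound over supports. With high probability, all $s$-sparse vectors $v$ satisfy

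$$
c\|v\|\le n^{-1/2}\|\mathbf Vv\|\le C\|v\|. \tag{B.1}
$$

For a fixed unit vector $v$, the quantity $v^T(n^{-1}\mathbf V^T\mathbf V\Omega_j-e_j)$ is a centered average of products of Gaussian variables with variances at most $M$. Apply Bernstein's inequality with a union bound over $j$, the supports, and $1/2$-nets of size $5^s$. With high probability,

$$
\max_j\|n^{-1}\mathbf V^T\mathbf V\Omega_j-e_j\|_{(s)}\le C\sqrt{H/n}. \tag{B.2}
$$

On the event $\|\widehat{\mathbf V}-\mathbf V\|_{1,2}\le\eta$, every $s$-sparse $v$ satisfies

$$
n^{-1/2}\|(\widehat{\mathbf V}-\mathbf V)v\|\le\eta\|v\|_1\le\sqrt s\,\eta\|v\|. \tag{B.3}
$$

For small $c_0$, (B.1) therefore also holds for $\widehat{\mathbf V}$, with different constants. Since $\Omega_j$ is $s$-sparse with norm at most $M$, (B.2) holds for $\widehat{\mathbf V}$ with right side $C\omega$.

Put $\widehat\Sigma=n^{-1}\widehat{\mathbf V}^T\widehat{\mathbf V}$. The minimality of $\widehat\Omega$ and the triangle inequality give $\|\widehat\Sigma\mathbf D_j\|_{(s)}\le C\omega$ for all $j$. As $\mathbf D_j$ is $s$-sparse,

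$$
c\|\mathbf D_j\|^2\le\mathbf D_j^T\widehat\Sigma\mathbf D_j\le C\omega\|\mathbf D_j\|,
$$

so $\delta\le C\omega$. As in (A.3),

$$
\widehat{\mathbf U}-\widetilde{\mathbf U}=(\widehat{\mathbf V}-\mathbf V)(I-r\widehat\Omega)-r\mathbf V\mathbf D+\mathbf Z'\mathbf B .
$$

With high probability, each term has $(1,2)$-norm at most $C\omega$. Use (B.3) for the first, (B.1) for the second, and (A.1) with (A.4) for the third. ∎

### B.2. Proof of Lemma 2

*Decomposition.* Put $\mu=\theta\|\mathbf X_1\|$. For each index $l$ in the blocks, take a fresh standard normal variable $g_l$ and define

$$
z_l=\langle x_1,\mathbf X_l\rangle,\qquad \mathbf G_l=\mathbf X_l-z_lx_1+g_lx_1 .
$$

Given $(\mathbf X_1,\mathcal L)$, these variables are all independent, with $z_l\sim N(\mu\mathbf 1\{l\in\mathcal L\},1)$ and $\mathbf G_l\sim N(0,I_n)$. Thus $\mathbf G$ is a standard Gaussian matrix independent of $(\mathbf X_1,z,\mathcal L)$.

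The block columns can be recovered from $(\mathbf X_1,z,\mathbf G)$. So $v$ is a function of these variables and independent randomness, in which we include the remaining columns.

Let $\mathbf s=d^{-1/2}\mathbf 1_{\mathcal L}$, a unit vector. Then

$$
\zeta=\mathbf G\mathbf s+hx_1,\qquad h=d^{-1/2}\sum_{l\in\mathcal L}(z_l-\mu-g_l)\sim N(0,2). \tag{B.4}
$$

*The posterior is spread out.* Given $(\mathbf X_1,z)$, index $l$ is a leaf with probability

$$
w_l=\frac{\Lambda_l}{\sum_{l'}\Lambda_{l'}},\qquad \Lambda_l=e^{\mu z_l-\mu^2/2},
$$

where the sum runs over the block of $l$. In a block with leaf $l^*$, we have $\mathbb E\sum_lw_l^2=\mathbb Ew_{l^*}$. Moreover,

$$
w_{l^*}\le\frac{2\Lambda_{l^*}}{b-1}+\mathbf 1\Big\{\sum_{l\ne l^*}\Lambda_l<\frac{b-1}2\Big\}.
$$

Given $\mu$ and $l^*$, the mean of $\Lambda_{l^*}$ is $e^{\mu^2}$. The other $\Lambda_l$ are independent, with mean one and variance at most $e^{\mu^2}$. Chebyshev's inequality gives $\mathbb E[w_{l^*}\mid\mu]\le6e^{\mu^2}/(b-1)$. Since $\theta^2\le1/16$,

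$$
\mathbb Ee^{\mu^2}=(1-2\theta^2)^{-n/2}\le e^{2\lambda}=p/n .
$$

Hence the posterior mean $\bar{\mathbf s}=\mathbb E[\mathbf s\mid\mathbf X_1,z]=d^{-1/2}w$ satisfies

$$
\mathbb E\|\bar{\mathbf s}\|^2\le\frac{12p}{nb}\le\frac{24d}{n}. \tag{B.5}
$$

*A bound uniform in $v$.* We use Chevet's inequality in the following form (Ledoux and Talagrand, 1991, Theorem 3.20). Suppose a seminorm on $\mathbb R^m$ satisfies $\|\cdot\|_*\le\sigma\|\cdot\|$. If $\mathbf G\in\mathbb R^{n\times m}$ and $g\in\mathbb R^m$ are standard Gaussian, then

$$
\mathbb E\sup_{\|v\|\le1}\|\mathbf G^Tv\|_*\le\mathbb E\|g\|_*+\sigma\sqrt n .
$$

Condition on $(\mathbf X_1,z)$ and define $\|y\|_*=\mathbb E\big[\,|\langle y,\mathbf s\rangle|\mid\mathbf X_1,z\big]$. Since $\mathbf s$ has nonnegative entries, $\|y\|_*\le\|\bar{\mathbf s}\|\,\|y\|$. Since $\|\mathbf s\|=1$, we have $\mathbb E\|g\|_*\le1$.

Further conditioning on $\mathbf G$ and the independent randomness fixes $v$ and leaves the law of $\mathbf s$ unchanged. Therefore, by (B.5),

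$$
\mathbb E|\langle v,\mathbf G\mathbf s\rangle|=\mathbb E\|\mathbf G^Tv\|_*\le1+\sqrt n\,\mathbb E\|\bar{\mathbf s}\|\le1+\sqrt{24d}.
$$

With (B.4), this gives $\mathbb E|\langle v,\zeta\rangle|\le\sqrt2+1+\sqrt{24d}\le8\sqrt d$. ∎
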